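# Learning and Bootstrapping $k$-out-of-$p$ Votes in a Wide Range of Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

The event that the maximum of $p$ linear statistics exceeds a threshold is well understood. It can be learned agnostically under the Gaussian distribution, and its probability can be estimated by the bootstrap, with polynomial degree and sample size polylogarithmic in $p$. The $k$-out-of-$p$ vote, which asks whether the $k$th largest statistic exceeds the threshold, is more suitable when a few exceedances should be tolerated. However, its Gaussian surface area grows polynomially in $k$, and existing guarantees deteriorate quickly. We show that this deterioration can be avoided when the thresholds are positive and bounded away from zero and each statistic has few near-duplicates. Such a vote is approximated by a polynomial of degree $(\log p)^{O(\log\log k)}$. It is therefore agnostically learnable in $\mathbb R^d$ in time $d^{(\log p)^{O(\log\log k)}}$, where previous bounds have an exponent polynomial in $k$. The same approximation shows that the Gaussian and multiplier bootstrap approximations of the $k$th largest absolute coordinate of a sum of $n$ random vectors are valid up to $k=n^{1-o(1)}$, even when the covariance is singular and $p\gg n$. This exponent is optimal, because the Gaussian approximation fails at $k\asymp n$ for independent coordinates.

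## 1 Introduction

Many decisions in machine learning depend on whether some member of a large family of linear statistics is too large. The complement of a polytope is a classifier of this kind, and so is a test that compares many models on one data set. A central feature of this event is that the number $p$ of statistics enters only through $\log p$. This holds for the degree of the polynomials used to learn it (Klivans et al., 2008) and for the sample size needed to bootstrap it (Chernozhukov et al., 2013).

The $k$-out-of-$p$ vote generalizes this event by requiring at least $k$ exceedances. As a classifier, it is a two-layer threshold network, also called a committee machine. As a test, it compares the $k$th largest statistic with a critical value, which is how the probability of $k$ or more false discoveries is controlled (Romano and Wolf, 2007). In both uses $k$ may be large, for example a fixed fraction of $p$.

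The existing analyses pay for the boundary of the vote. A set with Gaussian surface area $\Gamma$ is learned by polynomial regression of degree $\tilde O(\Gamma^2/\epsilon^2)$ (Klivans et al., 2008; Pesenti et al., 2026). For votes, $\Gamma$ can be of order $k$ (Qin et al., 2026), and it is of order $\sqrt k$ already for independent statistics. For the bootstrap, Ding et al. (2025) obtain an error of order $k^2(\log^5(np)/n)^{1/4}$, which is informative only for $k\ll n^{1/8}$. This leaves two questions. Must the degree grow polynomially with $k$? How large can $k$ be relative to the sample size $n$?

We answer both questions for votes whose thresholds are positive and bounded away from zero and whose statistics have few near-duplicates. The second condition holds whenever the correlations are bounded away from $\pm1$, so it permits strong dependence and singular covariance matrices. *Our main contribution is that such a vote is approximated by a polynomial of degree $(\log p)^{O(\log\log k)}$, and that its Gaussian and bootstrap approximations need only $k\,(\log np)^{O(\log\log k)}$ samples.* The linear factor $k$ in the sample size is necessary. The degree bound is false without a restriction on duplicates.

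The proof works with the number of exceedances instead of the order statistic. If $A$ statistics are close to their thresholds, smoothing the individual indicators changes the count by only about $\sqrt A$, because the errors are almost uncorrelated. We show that, for a sufficiently narrow window, the count is typically much farther than $\sqrt A$ from $k$. Hence the indicators can be smoothed at a scale that barely depends on $k$.

## 2 Related Works

Agnostic learning by polynomial regression is due to Kalai et al. (2008). Klivans et al. (2004) learn arbitrary functions of halfspaces on the cube with an exponent quadratic in their number, and Tikhonov and Vasilyan (2026) give a proper agnostic learner for such functions under the Gaussian distribution. For intersections, the surface area bound of Nazarov (2003) reduces the exponent to a logarithm. Qin et al. (2026) bound the noise sensitivity and surface area of general $k$-out-of-$p$ votes. These results need no assumption on the halfspaces, but for votes they give exponents polynomial in $k$.

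For maxima of high-dimensional sums, see Chernozhukov et al. (2013) and the recent rates of Lopes and Masini (2026). For the $k$th largest coordinate, Kozbur (2021) proves an anti-concentration bound that is linear in $k$, and Song and Feng (2026) derive asymptotic expansions. The closest result is that of Ding et al. (2025). It allows every correlation matrix and has a better rate than ours for fixed $k$, while ours covers a much larger range of $k$. Exceedance counts under weak dependence are studied by Hall and Wang (2010) and Delattre and Roquain (2012).

The technique closest to ours is the mollifier of Kane (2011) and Kelley and Meka (2022), which compares a polynomial with its own derivatives inside a replacement argument. We adapt this idea and use two lemmas of Kelley and Meka. We also use random subsampling in the manner of Clarkson and Shor (1989), as do Qin et al. (2026), and the two-copy argument of Hoeffding (1952).

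## 3 Preliminary

Let $p\ge2$ and $1\le k\le p$. Let $u_1,\dots,u_p$ be unit vectors in $\mathbb R^d$ with Gram matrix $\Sigma$. Let $g\sim\mathcal N(0,I_d)$ and $G=(\langle u_j,g\rangle)_{j=1}^p$. Given thresholds $y\in\mathbb R^p$, define for $x\in\mathbb R^p$
$$N(x)=\#\{j:x_j>y_j\},\qquad V(x)=N(x)-k+\tfrac12,\qquad f(x)=\mathbf 1(V(x)>0).$$
We call $f$ the *vote*. Note that $|V|\ge1/2$ everywhere. If every $y_j$ equals $t$, then $f(x)=\mathbf 1(x_{[k]}>t)$, where $x_{[k]}$ is the $k$th largest coordinate of $x$.

**Assumption 1.** There are $\gamma,\Delta\in(0,1]$ and $\nu\ge1$ such that, for every $j$:

(a) $y_j\ge\gamma$;

(b) at most $\nu$ indices $i$, including $j$, satisfy $|\Sigma_{ij}|>1-\Delta$.

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. We use the following known results.

* **(F1)** (Nazarov, 2003; Chernozhukov et al., 2017.) For nonempty $I\subseteq\{1,\dots,p\}$ and $r>0$, we have $\mathbb P(|\max_{j\in I}(G_j-y_j)|\le r)\le2r(\sqrt{2\log p}+2)$.
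* **(F2)** (Kelley and Meka, 2022, Lemma 1.6.) Let $Q$ be a polynomial of degree $q$. With probability at least $1-\delta$, we have $\|\nabla^lQ(g)\|\le O(q^3/\delta)\|\nabla^{l-1}Q(g)\|$ for all $l\ge1$.
* **(F3)** (Kelley and Meka, 2022, Lemma 2.5.) Let $Q$ have degree $q$, let $0<\lambda\le c\delta^2/q^6$, and let $z',z''$ be independent standard Gaussian vectors. Put $Y=Q(\sqrt{1-\lambda}\,z'+\sqrt\lambda\,z'')$. With probability at least $1-\delta$, we have $\operatorname{Var}(Y\mid z')\le O(\lambda q^6/\delta^2)\,\mathbb E[Y\mid z']^2$.
* **(F4)** (Kalai et al., 2008.) Suppose every classifier in a class has mean squared distance at most $\epsilon^2$ from a polynomial of degree $D$. Then, for arbitrary labels, $L_1$ polynomial regression has expected error at most $\mathrm{opt}+O(\epsilon)$ and runs in time $\mathrm{poly}(d^D/\epsilon)$. Here $\mathrm{opt}$ is the smallest error in the class.

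We also use two standard facts about Hermite expansions $\varphi=\sum_q\varphi_q$. First,
$$\mathbb E\|\nabla^l\varphi\|^2=\sum_qq(q-1)\cdots(q-l+1)\,\mathbb E\varphi_q^2.\tag{1}$$
Second, the degree-$q$ components of a function of $G_i$ and of a function of $G_j$ have correlation $\pm\Sigma_{ij}^q$.

## 4 Anti-Concentration of the Count and Self-Normalized Smoothing

Assumption 1 is in force throughout this section. Fix $\epsilon\in(0,1/2)$ and $b\ge1$, where $b$ will bound the data. Set
$$\Lambda=\frac{C_0\,b\,\nu\log(2p)}{\gamma\Delta\epsilon},$$
where $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ do not depend on $C_0$. An event holds *with high probability* (w.h.p.) if its probability is $1-O(\Lambda^{-3})$. Define the window and its size by
$$W_r(x)=\{j:|x_j-y_j|\le r\},\qquad A_r=|W_r(G)|.$$

The first lemma bounds windows from above. All lemmas are proved in Appendix A.

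**Lemma 1.** (a) For $r=\Lambda^{-11}$, w.h.p. $N(G)\ge2\Lambda^4A_r$.

(b) For $0<3w\le r<1$, w.h.p. $A_w\le\Lambda^5(w/r)A_r$.

Because the thresholds are positive, a short translation of $g$ raises all coordinates in a window at once. This keeps the count away from $k$.

**Lemma 2.** Let $0<r\le\gamma/2$. W.h.p., either $A_r=0$, or $|V(G)|\ge A_w$ for $w=r\Lambda^{-7}/\sqrt{A_r}$.

The window in Lemma 2 can be very narrow. The next lemma shows that it still receives its share of coordinates.

**Lemma 3.** Let $0<r<1$, $r'=r\Lambda^{-11}$ and $0<w\le r'$. W.h.p.,
$$A_w\ge\Lambda^{-4}\,\frac w{r'}\,A_{r'}-\Lambda^3\sqrt{\frac wr\,A_r}.$$

Let $m$ be the smallest positive integer with $k^{(3/4)^m}\le2$, so that $m=O(\log\log(16k))$. Put $\eta_*=\Lambda^{-11(m+8)}$. The propositions of this section are proved in Appendix B.

**Proposition 4.** With probability $1-O(1/\Lambda)$,
$$|V(G)|\ge\Lambda^4\max\Big\{\sqrt{A_{\eta_*}},\ A_{\eta_*}/\sqrt k\Big\}.$$

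Next we smooth the count. Set
$$\eta=\frac{\eta_*}\Lambda,\qquad\tau_0=\frac\eta{3\Lambda^2},\qquad L=\frac{\Lambda^2}{\tau_0},\qquad T=\sqrt k\,\Lambda^2L,\qquad M=L^{35}.$$
Then $L\ge\Lambda$ and $M=\Lambda^{O(m)}$. Let $\zeta$ be standard normal, let $\kappa=\mathbb P(|\zeta|\le\Lambda)$, and define
$$K(t)=\frac{\sin t}{\pi\kappa t}\,e^{-t^2/(2\Lambda^2)},\qquad\psi(t)=\int_{-\infty}^tK,\qquad F(x)=\sum_{j=1}^p\psi\big(L(x_j-y_j)\big)-k+\tfrac12.$$
A *bounded sum* is a vector $S=n^{-1/2}\sum_{i=1}^nX_i$ with $n\ge kM^7$, where the $X_i$ are i.i.d. and centered, have covariance $\Sigma$, and satisfy $\|X_i\|_\infty\le b$.

**Proposition 5.** Let $S$ be $G$ or a bounded sum. With probability $1-O(1/\Lambda)$, every $x$ with $\|x-S\|_\infty\le1/T$ satisfies
$$|V(x)-F(S)|\le\Lambda\sqrt{|W_\eta(S)|}+\frac{|W_\eta(S)|}{\sqrt k}+\frac1{100}.\tag{2}$$

By Propositions 4 and 5, $F(G)$ and $V(G)$ usually have the same sign. The size of $F$ varies widely over the space, so we divide $F$ by a local scale before smoothing its sign. This gives the following approximation.

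**Proposition 6.** There is a function $h:\mathbb R^p\to[0,1]$ with the following properties.

1. The map $g\mapsto h(G)$ is $O(M)$-Lipschitz.
2. If $S$ is $G$ or a bounded sum, then $\mathbb E\sup_{\|x-S\|_\infty\le1/T}|f(x)-h(S)|=O(1/\Lambda)$.
3. If $S$ is a bounded sum, then $\mathbb Eh(S)=\mathbb Eh(G)+O(1/\Lambda)$.
4. If $S,S'$ are bounded sums formed from i.i.d. pairs $(X_i,X_i')$ with $\mathbb EX_iX_i'^{\top}=0$, then $\mathbb Eh(S)h(S')=(\mathbb Eh(G))^2+O(1/\Lambda)$.

## 5 Agnostic Learning and Gaussian Approximation

We now state the two consequences of Proposition 6. Their proofs are in Appendix C.

**Theorem 7.** Suppose Assumption 1 holds, $d\ge2$ and $\epsilon\in(0,1/2)$. There is a polynomial $Q$ of degree at most
$$D=\left(\frac{C\nu\log(2p)}{\gamma\Delta\epsilon}\right)^{C\log\log(16k)}$$
such that $\mathbb E(f(G)-Q(g))^2\le\epsilon^2$. Consequently, the class of all $k$-out-of-$p$ votes satisfying Assumption 1 is agnostically learnable under $\mathcal N(0,I_d)$ to error $\mathrm{opt}+\epsilon$ in time $d^{O(D)}$.

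For the second result, let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. and centered, with sample mean $\bar X$. Let $\xi_1,\dots,\xi_n$ be i.i.d. multipliers with mean zero and variance one, independent of the data. Define
$$S=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad S^*=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(X_i-\bar X),\qquad G\sim\mathcal N(0,\mathbb EX_1X_1^\top).$$
Write $\mathbb P^*$ for probability conditional on the data.

**Theorem 8.** Suppose that, for some $B\ge1$ and all $j$,
$$\mathbb EX_{1j}^2\ge1,\qquad\mathbb Ee^{|X_{1j}|/B}\le2,\qquad\mathbb Ee^{|\xi_1|/B}\le2.$$
Suppose the correlation matrix of $X_1$ satisfies Assumption 1(b). Let $\gamma\in(0,1]$, $\epsilon\in(0,1/2)$ and
$$n\ge k\left(\frac{CB\nu\log(np)}{\gamma\Delta\epsilon}\right)^{C\log\log(16k)}.\tag{3}$$
Then
$$\sup_{t\ge\gamma}\big|\mathbb P(S_{[k]}\le t)-\mathbb P(G_{[k]}\le t)\big|\le\epsilon,\qquad\mathbb E\sup_{t\ge\gamma}\big|\mathbb P^*(S^*_{[k]}\le t)-\mathbb P(G_{[k]}\le t)\big|\le\epsilon.$$
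If $k\le p/2$ and (3) holds with $\gamma=1$, then both bounds hold for the $k$th largest absolute coordinates $|S|_{[k]}$, $|S^*|_{[k]}$ and $|G|_{[k]}$, with the supremum over all $t\in\mathbb R$.

For fixed $B,\nu,\Delta$ and $p$ polynomial in $n$, Theorem 8 gives consistency for all $k\le n\exp(-C(\log\log n)^2)$.

**Remark 9 (Why surface area is not enough).** Take $p=4k$ orthonormal vectors and a common threshold $y$ with $\mathbb P(\zeta>y)=1/4$. Assumption 1 holds with constant parameters. With $\phi$ the standard normal density, the surface area of the vote is
$$p\,\phi(y)\,\mathbb P\big(\mathrm{Bin}(p-1,1/4)=k-1\big)\asymp\sqrt k.$$
Thus the surface area bound cannot give a degree of order below $k$ for the class in Theorem 7.

**Remark 10 (The exponent $\log\log k$).** Lemma 3 is informative only when $A_{r'}$ is at least a fixed power of $A_r$. This may fail at any one scale, since a large group of correlated coordinates can lie just outside the smaller window. Each failure reduces $\log A_r$ by a constant factor, so $O(\log\log k)$ scales suffice. This is the only source of that exponent.

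## 6 Lower Bounds

The first example below shows that the factor $k$ in (3) is necessary. The second shows that Assumption 1(b) cannot be removed from Theorem 7. Both are proved in Appendix D.

**Proposition 11.** (a) Let $p=2k$ and let all $X_{ij}$ be independent uniform signs. The Kolmogorov distance between $|S|_{[k]}$ and $|G|_{[k]}$ is at least $c\min\{1,\sqrt{k/n}\}$.

(b) For infinitely many $k$, there is a vote with $p=O(k)$ and all $y_j\ge1$ such that $\mathbb E(f(G)-Q(g))^2\ge c$ for every polynomial $Q$ of degree at most $ck^{1/3}$.

## 7 Conclusion

Votes of biased and separated halfspaces have much lower degree than their surface area suggests. This yields an agnostic learner whose exponent is $(\log p)^{O(\log\log k)}$. It also identifies $k=n^{1-o(1)}$ as the range of ranks in which the Gaussian approximation holds.

Three limitations remain. We do not know whether the exponent $\log\log k$ can be made constant. We do not know whether Assumption 1(a) is necessary, or whether Theorem 8 holds without Assumption 1(b). Finally, Theorem 8 determines the range of $k$, but its error bound does not match the rate $\sqrt{k/n}$ in Proposition 11.

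# Appendix

## A Proofs of Lemmas

Since $\Lambda\ge C_0\log(2p)$, any fixed power of $p\Lambda$ is negligible compared with $e^{\Lambda/4}$. We use this without further comment.

Given $r\in(0,1)$, put $\tau=r/(3\Lambda)$. Write $g=g_\tau+\tau z$, where $g_\tau\sim\mathcal N(0,(1-\tau^2)I)$ and $z\sim\mathcal N(0,I)$ are independent. Let $G^\tau=(\langle u_j,g_\tau\rangle)_j$ and $J=W_{2r/3}(G^\tau)$. The set $J$ is determined by $g_\tau$. Except with probability $2pe^{-\Lambda^2/2}$,
$$\|G-G^\tau\|_\infty\le r/3,\qquad\text{and hence}\qquad W_{r/3}(G)\subseteq J\subseteq W_r(G).\tag{4}$$

**Proof of Lemma 1.** (a) Put $\lambda=2\Lambda^4$. For each $q\in\{2^{-i}:1\le i\le\log_2(4p)\}$, let $I_q$ contain each index independently with probability $q$, independently of $G$. Let $E_q$ be the event that $I_q\ne\emptyset$ and $|\max_{j\in I_q}(G_j-y_j)|\le r$.

Fix a value of $G$ with $\lambda A_r>N(G)$, and put $N'=\max\{N(G),1\}$. Then $\lambda A_r\ge N'$. Choose $q$ with $1/(4N')<q\le1/(2N')$. With probability at least $1/2$, the set $I_q$ misses every $j$ with $G_j>y_j+r$. Independently, it meets $W_r(G)$ with probability at least $1-e^{-1/(4\lambda)}\ge1/(8\lambda)$. These two events together imply $E_q$. By (F1),
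$$\mathbb P(\lambda A_r>N(G))\le16\lambda\sum_q\mathbb P(E_q)=O\big(\lambda r\log^{3/2}(2p)\big)=O(\Lambda^{-5}).$$

(b) Given $g_\tau$, each $G_j$ is normal with variance $\tau^2$. Hence
$$\mathbb E\big[\,|W_w(G)\cap J|\;\big|\;g_\tau\big]\le|J|w/\tau=3\Lambda|J|w/r.$$
The claim follows from Markov's inequality and (4). ∎

**Proof of Lemma 2.** Let $\Pi_I$ be the projection onto the span of $\{u_j:j\in I\}$. The chi-square tail bound gives $\mathbb P(\|\Pi_Ig_\tau\|^2>\Lambda|I|)\le(\sqrt2e^{-\Lambda/4})^{|I|}$. By a union bound, w.h.p. $\|\Pi_Ig_\tau\|^2\le\Lambda|I|$ for every $I$.

Condition on such a $g_\tau$. If $J$ is empty, then $A_{r/3}=0$ on (4), and the claim holds. Otherwise, set
$$t=2r\Lambda^{-7},\qquad v=\frac{2t}{\gamma\sqrt{|J|}}\,\Pi_Jg_\tau.$$
Every $j\in J$ satisfies $\langle u_j,g_\tau\rangle\ge\gamma-2r/3\ge\gamma/2$. Therefore
$$\langle u_j,v\rangle\ge t/\sqrt{|J|}\quad(j\in J),\qquad\|v\|\le2t\sqrt\Lambda/\gamma\le t\Lambda^2.$$

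Freeze the coordinates outside $J$ by defining, for $a\in\mathbb R^d$,
$$\tilde V(a)=\#\{j\notin J:G_j^\tau>y_j\}+\#\{j\in J:\langle u_j,a\rangle>y_j\}-k+\tfrac12.$$
This function is nondecreasing in the direction $v$. On (4), we have $\tilde V(g)=V(G)$. Also on (4), every $j\in W_w(G)$ lies in $J$ and satisfies $|G_j-y_j|\le w<t/\sqrt{|J|}$, because $|J|\le A_r$. Hence
$$\tilde V(g+v)-\tilde V(g-v)\ge A_w.\tag{5}$$

Let $\Psi(s)=\int_0^s(1+|a|)^{-1}da$, and put
$$U=\Psi(\tilde V(g+v))-\Psi(\tilde V(g-v))\ge0.$$
The conditional laws of $g+v$ and $g-v$ are at total variation distance at most $\|v\|/\tau\le6\Lambda^{-4}$. Since $|\Psi(\tilde V)|\le\log(1+p)$, we obtain $\mathbb E[U\mid g_\tau]=O(\Lambda^{-3})$.

Suppose (4) holds and $|V(G)|<A_w$. By (5), the interval $[\tilde V(g-v),\tilde V(g+v)]$ has a subinterval of length $|V(G)|$ that contains $V(G)$. On this subinterval, $1+|a|\le1+2|V(G)|\le4|V(G)|$. Thus $U\ge1/4$, which has probability $O(\Lambda^{-3})$ by Markov's inequality. ∎

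**Proof of Lemma 3.** Condition on $g_\tau$ and let $Y=\sum_{j\in J}\mathbf 1(|G_j-y_j|\le w)$, so that $Y\le A_w$. The $j$th summand is a function of $\langle u_j,z\rangle$ with second moment at most $w/\tau$.

Write $Y=Y_{\rm lo}+Y_{\rm hi}$, where $Y_{\rm lo}$ collects the Hermite components in $z$ of degree at most $\Lambda$. By Assumption 1(b),
$$\mathbb EY_{\rm hi}^2\le\frac w\tau\sum_{i,j\in J}|\Sigma_{ij}|^\Lambda\le\frac w\tau|J|\big(\nu+pe^{-\Delta\Lambda}\big)\le\Lambda^2\,\frac wr\,|J|.$$

Now write $z=\sqrt{1-\Lambda^{-16}}\,z'+\Lambda^{-8}z''$ with independent standard Gaussian $z',z''$. Let a bar denote expectation over $z''$. By Jensen's and Chebyshev's inequalities, w.h.p.
$$|Y_{\rm hi}|,\ |\bar Y_{\rm hi}|\le R:=\Lambda^{5/2}\sqrt{w|J|/r}.$$
By (F3) with $\delta=\Lambda^{-3}$, w.h.p. the variance of $Y_{\rm lo}$ over $z''$ is $O(\Lambda^{-4})\bar Y_{\rm lo}^2$. Hence w.h.p. $Y_{\rm lo}\ge\bar Y_{\rm lo}-|\bar Y_{\rm lo}|/2$. Since $\bar Y\ge0$ and $|\bar Y_{\rm lo}-\bar Y|\le R$, it follows that
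$$Y\ge\tfrac12\bar Y-\tfrac52R.\tag{6}$$

It remains to bound $\bar Y$ from below. Given $(g_\tau,z')$, the variable $G_j$ is normal with some mean $\mu_j$ and standard deviation $\sigma=\tau\Lambda^{-8}\ge\Lambda r'$. If $|\mu_j-y_j|\le2\Lambda\sigma$, its density varies by a factor of at most $e^5$ on $[y_j-r',y_j+r']$. Therefore
$$Y'=\#\{j\in J:|G_j-y_j|\le r',\ |\mu_j-y_j|\le2\Lambda\sigma\}$$
satisfies $\bar Y'\le e^5(r'/w)\bar Y$. By Markov's inequality, w.h.p. $Y'\le\frac12\Lambda^4(r'/w)\bar Y$.

W.h.p. we also have (4) and $|G_j-\mu_j|\le\Lambda\sigma$ for all $j$. Then $Y'=A_{r'}$ and $|J|\le A_r$. Substituting these bounds into (6) proves the lemma. ∎

The smoothing argument needs the following properties of the kernel. We write $\hat K(\omega)=\int K(t)e^{-i\omega t}dt$.

**Lemma 12.** (a) The difference $|\psi(t)-\mathbf 1(t>0)|$ is at most $1/2$ for all $t$, and at most $e^{-\Lambda^2/2}$ for $|t|\ge\Lambda^2$.

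(b) We have $0\le\hat K\le1$ and $\int_{|\omega|\ge2}\hat K\le e^{-\Lambda^2/9}$. For $|\omega|\le1/2$, we have $1-\hat K(\omega)\le|\omega|e^{-\Lambda^2/9}$.

(c) For $1\le l\le\Lambda$, we have $|L^l\psi^{(l)}(Lt)|\le L^{2l}\operatorname{sech}(t/\eta)$.

**Proof.** The function $\sin t/(\pi t)$ has transform $\mathbf 1_{[-1,1]}$, so $\hat K(\omega)=\mathbb P(|\omega+\zeta/\Lambda|\le1)/\kappa$. This is largest at $\omega=0$, where it equals one. Its derivative is $O(\Lambda e^{-\Lambda^2/8})$ on $[-1/2,1/2]$. Together with the Gaussian tail bound, this gives (b).

Since $K$ is even with integral one, $\psi(t)=1/2+\int_0^tK$. For $t>0$, the lobes of $K$ alternate in sign and decrease in size, so $0\le\int_0^tK\le\int_0^\pi K\le1$. Moreover, $\int_{\Lambda^2}^\infty|K|\le e^{-\Lambda^2/2}$. By symmetry, this gives (a).

On the complex circle of radius one around a real $t$, we have $|K|\le e^{-t^2/(4\Lambda^2)}$. Cauchy's estimate gives $|\psi^{(l)}(t)|\le l!\,e^{-t^2/(4\Lambda^2)}$. Finally, $l!\le L^l$ and $e^{-L^2t^2/(4\Lambda^2)}\le e^{-t^2/(2\eta^2)}\le\operatorname{sech}(t/\eta)$. This gives (c). ∎

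## B Proofs of Propositions 4, 5 and 6

**Proof of Proposition 4.** Let $r_i=\Lambda^{-11(i+1)}$, so that $\eta_*=r_m\Lambda^{-77}$. We apply:

* Lemma 1(a), and Lemma 1(b) with $(w,r)=(\eta_*,r_m)$;
* Lemma 2 with $r=r_i$, for $1\le i\le m$;
* Lemma 3 with $r=r_{i-1}$ and $w=r_i\Lambda^{-7}2^{-l}$, for $1\le i\le m$ and $0\le l\le\lceil\log_2p\rceil$.

There are $O(\Lambda^2)$ applications, so all their conclusions hold with probability $1-O(1/\Lambda)$. We work on this event.

If $N(G)\ge2k$, then $V(G)\ge N(G)/2\ge\Lambda^4A_{r_0}\ge\Lambda^4A_{\eta_*}$, which implies the proposition. Otherwise, $A_{r_0}\le k$ by Lemma 1(a). In this case we claim that
$$|V(G)|\ge\Lambda^{-32}\sqrt{A_{r_m}}.\tag{7}$$

If $A_{r_m}\le\Lambda^{62}$, then (7) follows from $|V|\ge1/2$. Suppose $A_{r_m}>\Lambda^{62}$. There is an $i\in\{1,\dots,m\}$ with $A:=A_{r_i}\ge A_{r_{i-1}}^{3/4}$, since otherwise $A_{r_m}\le k^{(3/4)^m}\le2$. Choose $l$ with $\sqrt A\le2^l<2\sqrt A$, and let $w=r_i\Lambda^{-7}2^{-l}$. Lemmas 2 and 3 give
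$$|V(G)|\ge A_w\ge\tfrac12\Lambda^{-11}A^{1/2}-\Lambda^{-6}A^{5/12}\ge\tfrac14\Lambda^{-11}A^{1/2},$$
where the last step uses $A\ge A_{r_m}>\Lambda^{62}$. This proves (7).

By Lemma 1(b), $A_{\eta_*}\le\Lambda^{-72}A_{r_m}$, so (7) yields $|V(G)|\ge\Lambda^4\sqrt{A_{\eta_*}}$. Finally, $A_{\eta_*}\le k$ implies $A_{\eta_*}/\sqrt k\le\sqrt{A_{\eta_*}}$. ∎

**Proof of Proposition 5.** Write $S=S^0+Z$ with independent terms. If $S=G$, take $Z\sim\mathcal N(0,\tau_0^2\Sigma)$. If $S$ is a bounded sum, let $Z$ be the contribution of the first $n_0=\lceil\tau_0^2n\rceil$ summands. The condition $n\ge kM^7$ gives $n_0\le2\tau_0^2n$ and $\sqrt n\ge8Tb$.

Condition on $S^0$, and in this proof let $J=W_{2\eta/3}(S^0)$. By Hoeffding's inequality or the Gaussian tail bound, w.h.p. $\|Z\|_\infty\le\Lambda^2\tau_0=\eta/3$. Then
$$W_{\eta/3}(S)\subseteq J\subseteq W_\eta(S).\tag{8}$$

Let $\varrho(t)=\psi(Tt)-\psi(Lt)$ and $\varrho_j=\varrho(S_j-y_j)$. Suppose $\|x-S\|_\infty\le1/T$. For $j\notin W_{\Lambda^2/T}(S)$, the numbers $x_j$ and $S_j$ lie on the same side of $y_j$. Hence, on (8), Lemma 12(a) gives
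$$|V(x)-F(S)|\le2\,|W_{\Lambda^2/T}(S)\cap J|+\Big|\sum_{j\in J}\varrho_j\Big|+3pe^{-\Lambda^2/2}.\tag{9}$$
The last term is at most $1/100$.

*The first term of (9).* By the Berry–Esseen theorem, a given $j$ lies in $W_{\Lambda^2/T}(S)$ with conditional probability at most
$$\frac{\Lambda^2}{T\tau_0}+\frac{2b}{\sqrt{n_0}}\le\frac2{\Lambda^2\sqrt k}.$$
The term $2b/\sqrt{n_0}$ is absent when $S=G$. By Markov's inequality, the first term of (9) is at most $|J|/\sqrt k$, except with probability $4\Lambda^{-2}$.

*The second term of (9).* The Fourier transform of $\varrho$ is
$$\hat\varrho(\omega)=\frac{\hat K(\omega/T)-\hat K(\omega/L)}{i\omega}.$$
Let $\Omega=\{\omega:L/2\le|\omega|\le2T\}$. By Lemma 12(b),
$$\int_\Omega|\hat\varrho|\le2\log(4T/L)\le\Lambda,\qquad\int_{\Omega^c}|\hat\varrho|\le2e^{-\Lambda^2/9}.$$

Fix $j,j'$ with $|\Sigma_{jj'}|\le1-\Delta$, and fix $\omega,\omega'\in\Omega$. For a bounded sum, the variable $Y=(\omega X_{1j}+\omega'X_{1j'})/\sqrt n$ satisfies $|Y|\le1/2$ and $\operatorname{Var}Y\ge\Delta L^2/(2n)$. With an independent copy $Y'$,
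$$|\mathbb Ee^{iY}|^2=\mathbb E\cos(Y-Y')\le1-\tfrac12\operatorname{Var}Y.$$
Therefore
$$\big|\mathbb Ee^{i(\omega Z_j+\omega'Z_{j'})}\big|\le e^{-\tau_0^2\Delta L^2/8}\le e^{-\Lambda^3/8}.$$
The same bound is immediate for Gaussian $Z$. By Fourier inversion,
$$\big|\mathbb E[\varrho_j\varrho_{j'}\mid S^0]\big|\le\Lambda^2e^{-\Lambda^3/8}+4(\Lambda+1)e^{-\Lambda^2/9}\le1/p.$$
For the remaining pairs we use $|\varrho|\le1$. By Assumption 1(b), the conditional second moment of $\sum_{j\in J}\varrho_j$ is at most $(\nu+1)|J|\le\Lambda|J|$. Thus the second term of (9) is at most $\Lambda\sqrt{|J|}$, except with probability $1/\Lambda$. Combining these bounds with (8) proves (2). ∎

**Proof of Proposition 6.** *Step 1: construction.* Put $H=\lceil\log_2(2p)\rceil$, $\delta=L^{-34}$ and $s_j(x)=\operatorname{sech}((x_j-y_j)/\eta)$. Let $F_0=F$, and define
$$F_l(x)=\sum_jL^l\psi^{(l)}\big(L(x_j-y_j)\big)\,u_j^{\otimes l}\quad(l\ge1),\qquad\Theta(x)=\Big(\frac1{50},\ 3\Lambda\,(s_j(x))_{j=1}^p,\ \frac3{\sqrt k}\sum_js_j(x)\Big).$$
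The tensor $F_l(G)$ is the $l$th derivative of $F(G)$ with respect to $g$. Collect these objects in one Euclidean vector,
$$\Phi=(F,\ \delta F_1,\ \dots,\ \delta^HF_H,\ \Theta),$$
which never vanishes. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that is zero on $(-\infty,0.8]$ and one on $[0.9,\infty)$. Set
$$h_\pm=\vartheta\big(\pm F/\|\Phi\|\big),\qquad h=h_+.$$
As functions of $\Phi$, both $h_\pm$ are homogeneous of degree zero. Their derivatives of order $a\le3$ in $\Phi$ have operator norm $O(\|\Phi\|^{-a})$.

The norm $\|\Theta\|$ is at least $1/\sqrt3$ times the sum of the norms of its three blocks, and $\operatorname{sech}(1)>0.64$. Hence $\|\Theta(S)\|$ is at least the right-hand side of (2). If $h_\pm(S)>0$, then $\pm F(S)>0.8\|\Phi(S)\|$, which forces $\|\Theta(S)\|<|F(S)|$. Consequently, on the event of Proposition 5,
$$h_+(S)\le f(x)\le1-h_-(S)\qquad\text{whenever }\|x-S\|_\infty\le1/T.\tag{10}$$

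*Step 2: the gap in (10) is small for $G$.* We show that
$$\mathbb E[1-h_+(G)-h_-(G)]=O(1/\Lambda).\tag{11}$$
Outside $W_{\eta_*}(G)$, we have $s_j(G)\le2e^{-\Lambda}$. On the event of Proposition 4, it follows that
$$\|\Theta(G)\|\le\frac1{40}+3\Lambda\sqrt{A_{\eta_*}}+\frac{3A_{\eta_*}}{\sqrt k}\le\frac{|V(G)|}{10}.$$
By Proposition 5, with probability $1-O(1/\Lambda)$,
$$|F(G)|\ge0.9\,|V(G)|\ge\max\{9\|\Theta(G)\|,\ 0.45\}.\tag{12}$$

Write $F(G)=Q(g)+R(g)$, where $Q$ collects the Hermite components of degree at most $L^{10}+2H$. Lemma 12(c) gives $\|F_{2H}\|\le pL^{4H}$. By (1), for $0\le l\le H$,
$$\mathbb E\|\nabla^lR\|^2\le L^{-10(2H-l)}\,p^2L^{8H}\le p^2L^{-2H}\le L^{-2}.$$
Thus, with probability $1-O(1/\Lambda)$, all these derivatives of $R$ have norm at most $0.1$. By (F2), with probability at least $1-1/\Lambda$, we have $\|\nabla^lQ\|\le L^{32l}|Q|$ for all $l\le H$. Together with (12), this gives $\|F_l(G)\|\le L^{33l}|F(G)|$ for $1\le l\le H$.

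On the intersection of these events,
$$\|\Phi(G)\|^2\le\big(1+2L^{-2}+\tfrac1{81}\big)F(G)^2.$$
Then $|F(G)|\ge0.9\|\Phi(G)\|$, so $h_+(G)+h_-(G)=1$. This proves (11).

*Step 3: derivative bounds.* Write $\partial_z$ for the derivative in the direction $z\in\mathbb R^p$. Up to a constant vector, $\Phi(x)=\sum_j\phi_j(x_j)$ for vector-valued functions $\phi_j$. By Lemma 12(c) and $|\operatorname{sech}^{(a)}|\le6\operatorname{sech}$, for $a=1,2,3$,
$$\|\phi_j^{(a)}\|\le s_j\Big(\sum_{l=0}^H\delta^lL^{2(l+a)}+18(\Lambda+1)\eta^{-a}\Big)\le L^{3a}s_j.$$
Since $\sum_js_j\le\sqrt k\,\|\Phi\|$, we obtain
$$\|\partial_z^a\Phi\|\le\sqrt k\,(M\|z\|_\infty)^a\,\|\Phi\|,\qquad a=1,2,3.\tag{13}$$

The factor $\sqrt k$ disappears when the first derivative is averaged. Let $Z$ be any centered vector with covariance $\Sigma$. Expanding the squares gives
$$\mathbb E\|\partial_ZF_l\|^2=\|F_{l+1}\|^2,\qquad\mathbb E\|\partial_Z\Theta\|^2\le\eta^{-2}\|\Theta\|^2.$$
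For the last tensor, $\delta^H\|F_{H+1}\|\le L^{-34H}L^{2H+2}\sqrt k\,\|\Phi\|\le\|\Phi\|$. Hence, at every fixed point,
$$\mathbb E\|\partial_Z\Phi\|^2\le(\delta^{-2}+1+\eta^{-2})\|\Phi\|^2\le M^2\|\Phi\|^2.\tag{14}$$
The squared norm of the gradient of $h(G)$ in $g$ equals $\mathbb E_Z(\partial_Zh(G))^2$, which is $O(M^2)$ by (14). This proves claim 1.

*Step 4: replacement.* Let $(X,X')$ be a centered pair in which each vector has covariance $\Sigma$ and sup norm at most $b$. Let $\mathbf S_n$ be the normalized sum of $n$ independent copies, and let $\mathbf G$ be Gaussian with the same covariance. Let $\chi(x,x')=h_1(x)h_2(x')$ with $h_1,h_2\in\{h_+,h_-,1\}$. We claim that, for $n\ge kM^7$,
$$|\mathbb E\chi(\mathbf S_n)-\mathbb E\chi(\mathbf G)|=O\big((Mb)^3\sqrt{k/n}\big)=O(1/\Lambda).\tag{15}$$

We first compare $\mathbf S_n$ with $\mathbf S_{2n}$. After grouping the terms of $\mathbf S_{2n}$ in pairs, both are sums of $n$ i.i.d. increments. The two kinds of increments have the same first two moments and sup norm at most $2b/\sqrt n$. We exchange them one at a time.

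Put $\beta=2Mb/\sqrt n$, so that $\sqrt k\,\beta\le1/2$. Condition on the sum $(x,x')$ of the other increments, let $(z,z')$ be an increment of either kind, and set
$$\alpha=\beta+\frac{\|\partial_z\Phi(x)\|}{\|\Phi(x)\|}+\frac{\|\partial_{z'}\Phi(x')\|}{\|\Phi(x')\|}.$$
By (14), $\mathbb E\alpha^2=O(\beta^2)$. By (13) and Grönwall's inequality, $\|\Phi\|$ changes by a factor of at most two on the segment from $x$ to $x+z$. Using (13) again, everywhere on this segment,
$$\frac{\|\partial_z\Phi\|}{\|\Phi\|}\le\min\{\sqrt k\,\beta,\ 2\alpha\},\qquad\frac{\|\partial_z^2\Phi\|}{\|\Phi\|}\le\sqrt k\,\beta^2,\qquad\frac{\|\partial_z^3\Phi\|}{\|\Phi\|}\le\sqrt k\,\beta^3.$$
The same bounds hold for $(x',z')$.

Each term in the third derivative of $\chi$ along $(z,z')$ contains three first derivatives of $\Phi$, or a first and a second derivative, or one third derivative. Each such term is $O(\sqrt k\,\beta\alpha^2)$. By Taylor's theorem, one exchange costs $O(\sqrt k\,\beta^3)$, so all $n$ exchanges cost $O((Mb)^3\sqrt{k/n})$. Summing this bound over $n,2n,4n,\dots$ and applying the central limit theorem in $\mathbb R^{2p}$ proves (15).

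Claims 3 and 4 are special cases of (15). By (15), the bound (11) also holds with a bounded sum in place of $G$. Claim 2 now follows from (10). ∎

## C Proofs of Theorems 7 and 8

**Proof of Theorem 7.** Apply Proposition 6 with $b=1$ and with $\epsilon^2$ in place of $\epsilon$. Claim 2 gives $\mathbb E(f(G)-h(G))^2=O(1/\Lambda)$. Let $Q$ collect the Hermite components of $h(G)$ of degree at most $\Lambda M^2$. By (1) and claim 1, $\mathbb E(h(G)-Q(g))^2=O(1/\Lambda)$.

Thus $\mathbb E(f(G)-Q(g))^2\le\epsilon^2$ when $C_0$ is large, and the degree is $\Lambda M^2=\Lambda^{O(m)}\le D$. The learning guarantee follows from (F4), after rescaling $\epsilon$ by a constant. ∎

**Proof of Theorem 8.** *Reduction to bounded sums.* Fix $t\ge\gamma$. The standard deviation $\sigma_j$ of $X_{1j}$ lies in $[1,2B]$. Divide the $j$th coordinate by $\sigma_j$ and set $y_j=t/\sigma_j\ge\gamma/(2B)$. The event that the original $k$th largest coordinate exceeds $t$ becomes $\{f=1\}$. We use the rescaled vectors until the last two parts of the proof.

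Put $b_0=100B\log(np)$. Let $\tilde X_{ij}$ be $X_{ij}\mathbf 1(|X_{ij}|\le b_0)$, centered and scaled to unit variance, and define $\tilde\xi_i$ in the same way. By (3), $n$ is large and exceeds both $B$ and $1/\Delta$. The moment assumptions then give
$$|\tilde X_{ij}|,\ |\tilde\xi_i|\le2b_0,\qquad\mathbb E(X_{ij}-\tilde X_{ij})^2,\ \mathbb E(\xi_i-\tilde\xi_i)^2\le(np)^{-40}.\tag{16}$$
In particular, the covariance $\tilde\Sigma$ of $\tilde X_1$ satisfies Assumption 1(b) with $\Delta/2$.

Apply Proposition 6 to $\tilde\Sigma$, with $b=4b_0^2$ and with $(\gamma/(2B),\Delta/2,\epsilon^4)$ in place of $(\gamma,\Delta,\epsilon)$. Condition (3) implies $n\ge kM^7$. Hence
$$\tilde S=n^{-1/2}\sum_i\tilde X_i\qquad\text{and}\qquad\tilde S^*=n^{-1/2}\sum_i\tilde\xi_i\tilde X_i$$
are bounded sums. Let $(G,\tilde G)$ be Gaussian with the covariance of $(X_1,\tilde X_1)$.

By (16) and Chebyshev's inequality, the vectors $S-\tilde S$, $G-\tilde G$ and $n^{-1/2}\sum_i\xi_iX_i-\tilde S^*$ have sup norm at most $1/n$, except with probability $O(1/n)$. Moreover, $S^*=n^{-1/2}\sum_i\xi_iX_i-\bar\xi S$, where $\bar\xi$ is the mean of the multipliers. With probability $1-O(1/\Lambda)$, we have $|\bar\xi|\le\Lambda/\sqrt n$ and $\|S\|_\infty\le\Lambda^2$. Since $1/n+\Lambda^3/\sqrt n\le1/T$, claim 2 of Proposition 6 gives
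$$\mathbb E|f(S)-h(\tilde S)|+\mathbb E|f(G)-h(\tilde G)|+\mathbb E|f(S^*)-h(\tilde S^*)|=O(1/\Lambda).\tag{17}$$

*Gaussian approximation.* By (17) and claim 3, $|\mathbb Ef(S)-\mathbb Ef(G)|=O(1/\Lambda)\le\epsilon$. This holds for every $t\ge\gamma$.

*Bootstrap at a fixed threshold.* Let $U$ be the expectation of $h(\tilde S^*)$ given the data. Form $\tilde S^{**}$ from the same data and independent multipliers $\tilde\xi_i'$. Then $\mathbb EU^2=\mathbb Eh(\tilde S^*)h(\tilde S^{**})$, and the vectors $\tilde\xi_i\tilde X_i$ and $\tilde\xi_i'\tilde X_i$ are uncorrelated. Claims 3 and 4 give $\mathbb E(U-\mathbb Eh(\tilde G))^2=O(1/\Lambda)$. By (17),
$$\mathbb E\big|\mathbb P^*(f(S^*)=1)-\mathbb P(f(G)=1)\big|=O(\Lambda^{-1/2}).\tag{18}$$

*Uniformity in $t$.* The distribution function of $G_{[k]}$ is continuous. Choose $O(\Lambda^{1/4})$ points, starting at $\gamma$, that divide $[\gamma,\infty)$ into intervals of probability at most $\Lambda^{-1/4}$. By monotonicity, the supremum of the bootstrap error is at most $\Lambda^{-1/4}$ plus the sum of the errors at these points. By (18), its expectation is $O(\Lambda^{-1/4})\le\epsilon$.

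*Absolute values.* Apply the result just proved to $(X_i,-X_i)\in\mathbb R^{2p}$, with $(2\nu,\epsilon/4,\epsilon/2)$ in place of $(\nu,\gamma,\epsilon)$. This only changes the constant in (3), and it covers all $t\ge\epsilon/4$.

If $|G|_{[k]}\le\epsilon/4$, then more than $p/2$ coordinates satisfy $|G_j|\le\epsilon/4$. By Markov's inequality, this has probability at most $\epsilon/2$. Hence the error at any $t<\epsilon/4$ is at most $\epsilon/2$ plus the error at $\epsilon/4$. ∎

## D Proof of Proposition 11

(a) Let $k'=\min\{k,n\}$. Since $|G|_{[k]}$ has a continuous law, it suffices to find an atom of $|S|_{[k]}$ with mass at least $c\sqrt{k'/n}$. This variable takes values in a lattice with spacing $2/\sqrt n$. It therefore suffices to find an interval of length $O(1/\sqrt{k'})$ that contains it with probability at least $1/2$.

By Markov's inequality, $\mathbb P(|S|_{[k]}>2)\le1/2$, which settles the case of bounded $k'$. For large $k'$, let $t_0$ be the median of $|\zeta|$ and put $t_\pm=t_0\pm C/\sqrt{k'}$. For a large constant $C$, the Berry–Esseen theorem gives
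$$\mathbb P(|S_1|>t_+)\le\frac12-\frac2{\sqrt{k'}},\qquad\mathbb P(|S_1|>t_-)\ge\frac12+\frac2{\sqrt{k'}}.$$
The two exceedance counts have variance at most $k/2$, and their means lie at least $4\sqrt k$ below and above $k$, respectively. By Chebyshev's inequality, $t_-<|S|_{[k]}\le t_+$ with probability at least $1/2$.

(b) Let $q$ be large and write $g=(z,e_1,\dots,e_q)$. Start with the $q$ halfspaces $(e_j-z)/\sqrt2>1$. Given $z$, they hold independently, each with probability $\theta(z)=\mathbb P(\zeta>\sqrt2+z)$. On $[1,2]$, the derivative $\theta'$ lies between two negative constants.

Put $s=\lceil q^{2/3}\rceil$. Define $1=z_0<z_1<\dots<z_R\le2$ by $q\theta(z_i)=q\theta(1)-is$, with $R$ maximal. Then $R\asymp q^{1/3}$. Add $s$ copies of the halfspace $z>z_i$ for each $1\le i\le R$, and let $k=\lceil q\theta(1)-s/2\rceil$. All thresholds are at least one, and $p\asymp k\asymp q$.

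On each interval $(z_i,z_{i+1})$, the conditional mean of $N(G)$ decreases from $q\theta(1)$ to $q\theta(1)-s$. Its conditional variance is at most $q=o(s^2)$. Hence $\mathbb E[f(G)\mid z]$ is at least $3/4$ on one subinterval and at most $1/4$ on another, each of Gaussian measure at least $c/R$.

Let $Q$ have degree at most $R/2$. Then $\mathbb E[Q(g)\mid z]-1/2$ is a polynomial in $z$ that changes sign in at most $R/2$ of the $R$ intervals. By Jensen's inequality, each remaining interval contributes at least $c/(16R)$ to $\mathbb E(f(G)-Q(g))^2$. Summing these contributions proves the claim. ∎
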